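\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Tend}{T_{\mathrm{end}}}

\title{Progressive label correction: a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Progressive label correction trains a classifier on noisy labels, overwrites the labels on which the classifier is confident, and repeats. Zhang et al.\ (2021) state that, for a broad family of feature-dependent noise, its output agrees with the Bayes classifier with probability at least $1-3c^*\epsilon$. We prove this bound by a single short induction, under the same assumptions on the data, the model and the noise. The original theorem also places five conditions on the hyperparameters, and we show that with those conditions it is false. Our version deletes three of them and corrects the other two. The corrected condition on the final threshold is sharp. The proof also shows that a fixed threshold attains the bound in $O(\log(1/\epsilon))$ rounds.
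\end{abstract}

\section{Introduction}

Annotation errors are rarely independent of the input, since ambiguous examples are mislabeled more often than typical ones. A common remedy is to let the model repair its own training set. \citet{plc} gave an analysis of this remedy for \emph{polynomial margin diminishing} (PMD) noise, which may be arbitrary near the decision boundary. Their algorithm, progressive label correction (PLC), overwrites a label when the model's confidence passes a threshold, and it lowers the threshold slowly. Their main theorem bounds the probability of disagreeing with the Bayes classifier by $3c^*\epsilon$. Here $\epsilon$ is the approximation error of the model and $c^*$ bounds the density of the margin.

Their proof tracks a region on which the classifier predicts correctly, and moves the threshold in step with that region. It needs an initialization argument, a growth lemma with a tuned step size, a warm-up lemma, and a third lemma to join the two phases.

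In this paper, we separate the region from the threshold. We track one inequality about the \emph{labels}. It holds near the most confident points from the start, and no round can destroy it, whatever the threshold. Every round with a low enough threshold extends its range by an explicit recursion. The proof therefore has no warm-up phase, no step size to tune and no schedule to keep pace with. It is given in full in Appendix~\ref{app:main} and relies on no outside result.

The original theorem cannot be proved word for word, because its hyperparameter conditions do not imply its conclusion (Section~\ref{sec:counter}). We keep its algorithm, its assumptions on the data, model and noise, and its conclusion with the constant $3$. We drop its restrictions on the initial threshold, the warm-up length and the step size. We correct its conditions on the final threshold and on the number of rounds, and prove that each needs correcting.

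\medskip\noindent\textbf{Related works.}
The closest work is \citet{plc}. Two ideas below are theirs: growing a level set from the most confident points toward the boundary, and bounding the noise in a larger level set by a ratio of masses. \citet{lrt} had earlier analyzed a single correction step. The level set argument was adapted to partial labels by \citet{pop}, to noisy partial labels by \citet{irnet}, whose notion of purity involves the labels as well as the classifier, and to language model alignment by \citet{ple}. These adaptations retain the growth lemma with a step proportional to $\epsilon/(\alpha\ell)$. We know of no earlier simplification of the PLC proof and no earlier counterexample to its statement. Geometric growth of a confidently labeled set also drives the analysis of co-training by \citet{bby}. Our recursion is the map of \citet{bh}, and solving it by taking reciprocals is classical.

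\section{Method}

We recall the noise model and the algorithm of \citet{plc}. As in their analysis, the labels are binary and training has access to the whole population.

\medskip\noindent\textbf{Notations and preliminaries.}
Let $(x,y)\sim D$ on $\mathcal X\times\{0,1\}$, with posterior $\eta(x)=\PP[y=1\mid x]$ and Bayes classifier $\eta^*=\II_{\{\eta\ge 1/2\}}$. A scoring function $f:\mathcal X\to[0,1]$ predicts $y_f=\II_{\{f\ge1/2\}}$ with confidence $|f-\frac12|$. The \emph{margin} and the \emph{uncertainty} of $x$ are
\[
s(x)=|\eta(x)-\tfrac12|,\qquad u(x)=\tfrac12-s(x)=|\eta(x)-\eta^*(x)|.
\]
A training label $\tilde y$ is \emph{correct} if it equals $\eta^*(x)$, and \emph{wrong} otherwise. For the current labels, put
\[
w(x)=\PP[\tilde y\ne\eta^*(x)\mid x],\qquad R(v)=\EE[w\mid u\le v]\quad(0<v\le\tfrac12).
\]
We write $z_+=\max\{z,0\}$.

\subsection{Poly-Margin Diminishing Noise}

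The initial labels are generated by noise functions $\tau_{i,j}(x)=\PP[\tilde y=j\mid y=i,x]$.

\begin{definition}[PMD noise]
The noise is PMD with margin $t_0\in(0,\frac12)$ if, for some $c_1,c_2>0$, we have $\tau_{1,0}\le c_1(1-\eta)^{1+c_2}$ wherever $\eta\ge\frac12+t_0$, and $\tau_{0,1}\le c_1\eta^{1+c_2}$ wherever $\eta\le\frac12-t_0$.
\end{definition}

\subsection{The Progressive Correction Algorithm}

Fix a hypothesis class $\mathcal H$ and a loss. A \emph{run} with thresholds $\theta_1,\dots,\theta_N$ has $N$ rounds and outputs $f_N$. Round $k$ has two steps.
\begin{enumerate}
\item Choose $f_k\in\mathcal H$ minimizing the expected loss on the current labels.
\item Replace the label of $x$ by $y_{f_k}(x)$ wherever $|f_k(x)-\frac12|\ge\theta_k$.
\end{enumerate}
PLC chooses its thresholds from parameters $T_0,\Tend\in(0,\frac12)$, a step size $\beta>0$ and a warm-up length $m\ge1$. Initially $T=T_0$ and $\theta_1=\frac12-T_0$. After round $k$ it sets $\theta_{k+1}=\frac12-T$. Then, if $k\ge m$, it applies a \emph{stability test}: if the round almost surely changed no label, $T$ is replaced by $\min\{(1+\beta)T,\Tend\}$.

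\section{Analysis}

\subsection{Assumptions}

Both conditions below are those of \citet{plc}, written in our notation.

\begin{definition}[Level set consistency]
For $\alpha>0$ and $0<\epsilon<\frac12$, the class $\mathcal H$ is $(\alpha,\epsilon)$-consistent if, for each distribution of the training labels, the minimizer $f$ of the expected loss satisfies
\[
|f(x)-\eta(x)|\le\alpha R(u(x))+\epsilon\quad\text{for all }x.
\]
\end{definition}

Like the original proof, ours applies this condition to the labels of each round.

\begin{definition}[Level set bounded distribution]
The distribution $D$ is $(c_*,c^*)$-bounded if the margin $s$ has a density on $[0,\frac12]$ with values in $[c_*,c^*]$, where $c_*>0$. We write $\ell=c^*/c_*$.
\end{definition}

The density of $u$ then obeys the same bounds. We discard the null set $\{u=0\}$.

\medskip\noindent\textbf{Assumption 1.} $\mathcal H$ is $(\alpha,\epsilon)$-consistent and $D$ is $(c_*,c^*)$-bounded.

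\subsection{Main Result and Proof Sketch}

Let $e_0=\max\{t_0,\frac{\alpha+\epsilon}{1+2\alpha}\}$. Theorem~1 of \citet{plc} asserts that, under Assumption~1 and PMD noise, PLC achieves $\PP[y_{f_N}=\eta^*]\ge1-3c^*\epsilon$ whenever
\begin{gather*}
\text{(C1) } T_0<\tfrac12-e_0,\qquad
\text{(C2) } m\ge\tfrac{\ell\alpha}{\epsilon}\log\tfrac{2T_0}{1-2e_0},\qquad
\text{(C3) } N\ge m+\tfrac1\beta\log\tfrac{T_0}{3\epsilon},\\
\text{(C4) } \Tend\le3\epsilon,\qquad
\text{(C5) } \tfrac{\epsilon}{\alpha\ell}\le\beta\le\tfrac{2\epsilon}{\alpha\ell}.
\end{gather*}
Their Lemma~3, from which the theorem is deduced, has $N\ge m+\frac1\beta\log\frac{1-6\epsilon}{2T_0}$ and $\Tend\le\frac12-3\epsilon$ in place of (C3) and (C4). Section~\ref{sec:counter} refutes both versions. Our theorem asks only for enough rounds at a low threshold, placed anywhere in the run.

\begin{theorem}\label{thm:main}
Let Assumption 1 hold and let the noise be PMD. Fix $0<\theta<\frac12-\epsilon$ and put
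\[
b=\tfrac12-\epsilon-\theta,\qquad
K=\max\Big\{1+c_1,\frac{2}{1-2t_0}\Big\},\qquad
n=\Big\lceil\Big(1+\frac{\alpha\ell}{b}\Big)\Big(\log\frac{\alpha^2\ell K}{\theta}\Big)_{+}\Big\rceil .
\]
Every run in which more than $n$ of the rounds $k<N$ have $\theta_k\le\theta$ satisfies
\[
\PP[y_{f_N}=\eta^*]\ge1-c^*(\theta+\epsilon).
\]
\end{theorem}

The choice $\theta=2\epsilon$ gives the original bound. We may assume $\epsilon<\frac16$, since otherwise that bound is trivial, as $c^*\ge2$.

\begin{corollary}[The PLC guarantee]\label{cor:plc}
Let Assumption 1 hold with $\epsilon<\frac16$, let the noise be PMD, and let $n$ be as above with $\theta=2\epsilon$. Run PLC with $\Tend\ge\frac12-2\epsilon$ and any $T_0,m,\beta$. Then
\[
\PP[y_{f_N}=\eta^*]\ge1-3c^*\epsilon
\]
in each of the following cases.
\begin{enumerate}
\item[(a)] PLC has converged: round $N$ uses the threshold $\frac12-\Tend$ and changes no label.
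\item[(b)] $N\ge m+J+S+n+2$, where $J=\lceil\log\frac1{2T_0}/\log(1+\beta)\rceil$ and $S$ is the number of rounds in which the stability test blocks an increase of $T$.
\item[(c)] $T_0=\Tend$ and $N\ge n+2$.
\end{enumerate}
\end{corollary}

The original analysis counts one increase of $T$ per round, which corresponds to $S=0$. With that count, (b) matches the original budget to leading order. Indeed, fix $\alpha,\ell,K,T_0$, take $\beta$ as in (C5), and let $\epsilon\to0$. Since $1/\log(1+\beta)=1/\beta+O(1)$ and $1/\beta=\Theta(1/\epsilon)$,
\[
J+n+2=\tfrac1\beta\log\tfrac{1-6\epsilon}{2T_0}+O(\log\tfrac1\epsilon).
\]
In particular, (C3) itself implies (b) when $S=0$ and $\epsilon$ is small. Case (c) reduces the budget from order $1/\epsilon$ to order $\log(1/\epsilon)$.

The proof of Theorem~\ref{thm:main} rests on the following invariant.

\begin{definition}[Safe level]
A level $a\in(0,b]$ is safe for the current labels if $v+\alpha R(v)\le b$ for all $0<v\le a$.
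\end{definition}

Below a safe level, the trained classifier is correct and has confidence at least $\theta$. A round can therefore do no harm there, and a round with $\theta_k\le\theta$ removes all the noise there.

\begin{lemma}[One round]\label{lem:round}
In the setting of Theorem~\ref{thm:main}, let $a$ be safe at the start of round $k$. Then $a$ stays safe for the rest of the run. If $\theta_k\le\theta$, then at all times after round $k$,
\begin{equation}\label{eq:band}
R(v)\le\ell\,(v/a-1)_+\quad\text{for all }v,
\end{equation}
and the level $a'$ defined by
\begin{equation}\label{eq:rec}
\frac b{a'}-1=\rho\Big(\frac ba-1\Big),\qquad \rho=\frac{\alpha\ell}{\alpha\ell+b},
\end{equation}
is safe.
\end{lemma}

PMD noise makes the level $b/(1+\alpha K)$ safe before the first round. By \eqref{eq:rec}, safe levels then approach $b$ geometrically. Eventually \eqref{eq:band} leaves too little noise to cause a wrong prediction on $\{u<b\}$, and the remaining points have mass at most $c^*(\theta+\epsilon)$. The appendix contains the complete proofs.

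\section{Counterexamples}\label{sec:counter}

We now show why the conditions on $\Tend$ and $N$ had to change. Both examples use the absolute loss and have $c_*=c^*=2$. Their classes are consistent for \emph{every} label distribution, and the minimizer is unique in every round.

\begin{proposition}[The final threshold]\label{prop:threshold}
Let $0<\epsilon<\gamma<\theta+\epsilon$ and $\theta+\epsilon+\gamma^2/\epsilon\le\frac12$. There is an instance satisfying Assumption 1 with $\alpha=\gamma/(\theta+\epsilon-\gamma)$, with PMD noise of margin $\theta+\epsilon$, on which every run with all $\theta_k\ge\theta$ has $\PP[y_{f_N}\ne\eta^*]=c^*\gamma$.
\end{proposition}

Take $\epsilon=0.01$, $\theta=0.03$ and $\gamma=0.035$. Then $\alpha=7$ and $\frac12-e_0>0.032$. The parameters $T_0=0.02$, $\Tend=0.03$, $m=1$ and $\beta=1/700$ satisfy (C1)--(C5) for every $N\ge1$. Yet the disagreement probability is $0.07$, while $3c^*\epsilon=0.06$. The same holds for every $\Tend\le\frac12-3\epsilon$, so reading (C4) as a misprint does not rescue the statement.

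The gap lies in the proof of Lemma~1 of \citet{plc}. That proof treats the labels on $\{|\eta-\frac12|\ge e\}$ as corrected, whereas the algorithm overwrites only those on $\{|f-\frac12|\ge e\}$.

More generally, let $\epsilon\le\frac1{40}$ and $2\epsilon<\theta\le3\epsilon$. Every $\gamma\in(3\epsilon,\theta+\epsilon)$ is then allowed in Proposition~\ref{prop:threshold}. Hence the bound of Theorem~\ref{thm:main} is sharp in this range, and the value $\frac12-2\epsilon$ in Corollary~\ref{cor:plc} cannot be lowered.

\begin{proposition}[The number of rounds]\label{prop:stall}
There is an instance satisfying Assumption 1 with $(\alpha,\epsilon)=(7,0.01)$, with PMD noise, for which $T_0=0.02$ satisfies (C1) and the stability test fails in every round. For all $m,\beta,\Tend$ and $N$, PLC started at this $T_0$ has $\PP[y_{f_N}\ne\eta^*]=0.07>3c^*\epsilon$.
\end{proposition}

So even with the corrected final threshold, no number of rounds fixed in advance suffices for all the starting values that (C1) permits. This is why $S$ appears in Corollary~\ref{cor:plc}(b). If the test is omitted and $T$ is updated in every round $k\ge m$, then (b) holds with $S=0$.

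\section{Conclusion}

The guarantee $1-3c^*\epsilon$ for progressive label correction follows from one invariant and one explicit recursion. It requires the threshold to reach $2\epsilon$, and logarithmically many rounds at that threshold suffice. The proof never uses a gradual schedule. Explaining the practical benefit of such a schedule may therefore require assumptions weaker than level set consistency, or a finite-sample analysis.

\begin{thebibliography}{9}

\bibitem[Balcan et~al.(2004)]{bby}
M.-F. Balcan, A.~Blum, and K.~Yang.
Co-training and expansion: Towards bridging theory and practice.
In \emph{NIPS}, 2004.

\bibitem[Beverton and Holt(1957)]{bh}
R.~J.~H. Beverton and S.~J. Holt.
\emph{On the Dynamics of Exploited Fish Populations}.
HMSO, London, 1957.

\bibitem[Lian et~al.(2022)]{irnet}
Z.~Lian et~al.
IRNet: Iterative refinement network for noisy partial label learning.
arXiv:2211.04774, 2022.

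\bibitem[Liu et~al.(2024)]{ple}
B.~Liu, N.~Xu, and X.~Geng.
Progressively label enhancement for large language model alignment.
arXiv:2408.02599, 2024.

\bibitem[Xu et~al.(2023)]{pop}
N.~Xu, B.~Liu, J.~Lv, C.~Qiao, and X.~Geng.
Progressive purification for instance-dependent partial label learning.
In \emph{ICML}, 2023. arXiv:2206.00830.

\bibitem[Zhang et~al.(2021)]{plc}
Y.~Zhang, S.~Zheng, P.~Wu, M.~Goswami, and C.~Chen.
Learning with feature-dependent label noise: A progressive approach.
In \emph{ICLR}, 2021. arXiv:2103.07756.

\bibitem[Zheng et~al.(2020)]{lrt}
S.~Zheng, P.~Wu, A.~Goswami, M.~Goswami, D.~Metaxas, and C.~Chen.
Error-bounded correction of noisy labels.
In \emph{ICML}, 2020. arXiv:2011.10077.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of the Main Result}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
On $\{u\le a\}$, the triangle inequality, consistency and safety give
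\[
|f_k-\eta^*|\le u+\alpha R(u)+\epsilon\le b+\epsilon=\tfrac12-\theta .
\]
So $f_k$ predicts correctly on this set, with confidence at least $\theta$. The round writes only correct labels there, so $R(v)$ does not increase for $v\le a$. Thus $a$ remains safe, and the same argument applies to every later round.

If $\theta_k\le\theta$, every label on $\{u\le a\}$ is overwritten, so these labels are correct from then on. Hence $R(v)=0$ for $v\le a$, while for $v>a$,
\[
R(v)\le\frac{\PP[a<u\le v]}{\PP[u\le a]}\le\frac{c^*(v-a)}{c_*a}.
\]
This is \eqref{eq:band}. By \eqref{eq:rec}, $a\le a'\le b$ and $a'+\alpha\ell(a'/a-1)=b$. Together with \eqref{eq:band}, this gives $v+\alpha R(v)\le b$ for all $v\le a'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An initial label is wrong only if $y\ne\eta^*(x)$, or if $y=\eta^*(x)$ and it was flipped. So PMD gives $w\le u+c_1u^{1+c_2}\le Ku$ where $u\le\frac12-t_0$. Elsewhere $w\le1\le Ku$. Hence initially $R(v)\le Kv$, and $a_0=b/(1+\alpha K)$ is safe.

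Put $a_j=b/(1+\alpha K\rho^j)$, so that $a_j'=a_{j+1}$. By Lemma~\ref{lem:round}, $a_j$ is safe after $j$ rounds with $\theta_k\le\theta$. At least $n+1$ such rounds precede round $N$, so the labels on which $f_N$ is trained satisfy \eqref{eq:band} with $a=a_n$. Since $\rho\le e^{-b/(\alpha\ell+b)}$, the choice of $n$ gives
\[
\alpha R(v)\le\alpha\ell\,(b/a_n-1)=\alpha^2\ell K\rho^n\le\theta\qquad\text{for }v\le b.
\]
On $\{u<b\}$ we obtain $|f_N-\eta^*|\le u+\alpha R(u)+\epsilon<b+\theta+\epsilon=\frac12$, so $f_N$ predicts correctly there. The complement is $\{s\le\theta+\epsilon\}$, which has mass at most $c^*(\theta+\epsilon)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plc}]
In each case we apply Theorem~\ref{thm:main} with $\theta=2\epsilon$. In (a), $f_N$ is still a minimizer after round $N$, so repeating that round $n+1$ more times gives a valid run with the same output. In (b), $T_0(1+\beta)^J\ge\frac12$, so $T\ge\Tend$ by the end of round $m+J+S-1$. Hence $\theta_k\le2\epsilon$ for $m+J+S<k<N$, which covers at least $n+1$ rounds. In (c), $\theta_k\le2\epsilon$ for all $k$.
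\end{proof}

\subsection{Proofs of the Counterexamples}

Nothing in this subsection is needed for the main result. Let $x$ be uniform on $[0,1]$ and $\eta(x)=x$, so that $s$ and $u$ have density $2$ on $[0,\frac12]$. Use the loss $|h(x)-\tilde y|$.

For a function $\Delta$ with $0\le u+\Delta\le1$, let $h_\Delta$ be the scoring function with $|h_\Delta-\eta^*|=u+\Delta$. Then $h_0=\eta$ and $|h_\Delta-\eta|=|\Delta|$. The confidence of $h_\Delta$ is $|s-\Delta|$. Its prediction is correct where $\Delta<s$ and wrong where $\Delta>s$. Its expected loss exceeds that of $h_0$ by
\begin{equation}\label{eq:risk}
\EE[\Delta(1-2w)].
\end{equation}

Any deterministic labeling $\lambda:\mathcal X\to\{0,1\}$ is produced by the noise $\tau_{0,1}=\lambda$, $\tau_{1,0}=1-\lambda$. If $\lambda=\eta^*$ on $\{s\ge t_0\}$, this noise is PMD with margin $t_0$, for any $c_1,c_2>0$.

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
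Write $\sigma=\theta+\epsilon$ and define
\[
A=\{s<\gamma\},\qquad B=\{\gamma\le s<\sigma\},\qquad C=\{\sigma\le s<\sigma+\gamma^2/\epsilon\}.
\]
Let $\Delta=\gamma\II_A+\epsilon\II_{B\cup C}$ and $\mathcal H=\{h_0,h_\Delta\}$. The sets $A,B,C$ contribute $2\gamma^2$, $2\epsilon(\sigma-\gamma)$ and $2\gamma^2$ to $\EE\Delta$. By \eqref{eq:risk}, $h_\Delta$ is a minimizer exactly when
\begin{equation}\label{eq:vote}
\EE[\Delta w]\ge2\gamma^2+\epsilon(\sigma-\gamma).
\end{equation}

We first check consistency, for an arbitrary $w$. Only $h_\Delta$ on $A$ needs attention, since all other deviations from $\eta$ are at most $\epsilon$. The set $A$ contributes at most $2\gamma^2$ to the left side of \eqref{eq:vote}. So if $h_\Delta$ is a minimizer, then $\EE[w\II_{B\cup C}]\ge\sigma-\gamma$. For $x\in A$, the set $\{u\le u(x)\}$ contains $B\cup C$, and therefore
\[
\alpha R(u(x))\ge\alpha(\sigma-\gamma)=\gamma=|h_\Delta(x)-\eta(x)|.
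\]

Now start with labels that are wrong exactly on $A\cup B$. This noise is PMD with margin $\sigma$. As long as the labels on $A\cup B$ are wrong, \eqref{eq:vote} is strict and $h_\Delta$ is the unique minimizer. It predicts wrongly on $A$, and on $B$ its confidence is $s-\epsilon<\theta$. A round with $\theta_k\ge\theta$ therefore leaves the labels on $A\cup B$ wrong. By induction $f_N=h_\Delta$, which errs exactly on $A$. This set has mass $2\gamma=c^*\gamma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stall}]
Take $A,B,C,\Delta$ as above with $\epsilon=0.01$, $\gamma=0.035$ and $\sigma=0.04$, and let $T_0=0.02$. For $p\in[\frac23,1]$ define
\[
E_p=\{T_0<u\le T_0+p\epsilon/2\},\qquad \Gamma_p=-\epsilon\,(2-1/p)\,\II_{E_p}.
\]
The set $E_p$ has mass $p\epsilon$ and is disjoint from $A\cup B\cup C$. On it, $-\epsilon\le\Gamma_p\le-\epsilon/2$. Let
\[
\mathcal H=\{h_{i\Delta+\Gamma_p}: i\in\{0,1\},\ \tfrac23\le p\le1\}.
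\]
By \eqref{eq:risk}, the minimization separates over $i$ and $p$, and a minimizer exists by continuity in $p$. The choice of $i$ is governed by \eqref{eq:vote}. Since $|\Gamma_p|\le\epsilon$, the previous proof shows that $\mathcal H$ is $(7,\epsilon)$-consistent.

Start with labels that are wrong exactly on $A\cup B\cup(E_1\setminus E_{2/3})$. They are correct on $\{u\le0.023\}$, so the noise is PMD with $t_0=0.477$. Then $\frac12-e_0=0.023$, and (C1) holds.

Suppose a round has threshold $\frac12-T_0$, the labels on $A\cup B$ are wrong, and the labels in $E_1$ are correct exactly on $E_q$, where $\frac23\le q<1$. As before, $i=1$ is selected and the labels on $A\cup B$ stay wrong. By \eqref{eq:risk}, $p$ maximizes
\[
(2-1/p)\,(2\min\{p,q\}-p)=
\begin{cases}
2p-1, & p\le q,\\
4q+1-2(p+q/p), & p\ge q.
\end{cases}
\]
The unique maximizer is $p=\sqrt q\in(q,1)$. On $E_p$ we have $u+\Gamma_p\le T_0$, so the labels there become correct. On $E_1\setminus E_p$ the confidence is $s<\frac12-T_0$, so the labels there stay wrong.

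The round thus replaces $q$ by $\sqrt q$ and changes labels on a set of positive mass. The stability test fails and $T$ remains $T_0$. By induction this happens in every round. Every $f_k$ then errs exactly on $A$, which has mass $0.07$.
\end{proof}

\end{document}
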